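# One Vacancy Too Many: A Cap Can Outperform Regional Subsidies When Salaries Are Posted before the Match

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regulation of residency markets has been evaluated through stable outcomes with transferable utility, although hospitals commit to salaries first and deferred acceptance forms the matching afterward. This paper studies that salary-posting game, with personalized salaries and truthful rank lists. For fixed tie-breaking priorities, every pure equilibrium yields a hospital-optimal stable outcome. We show that this prediction can fail on a large scale. Place $n\ge3$ doctors between $n+1$ slots on a line, each doctor producing the same surplus at her two adjacent slots and unable to work elsewhere. Every stable outcome matches all doctors. Suppose that ties are broken by fair lotteries, or that the first slot is closed with probability $\varepsilon\in(0,1/2]$, however small. Then equilibria exist, and every equilibrium leaves at least $\kappa(n-2)$ doctors unmatched in expectation, for an absolute constant $\kappa>0$. The same holds under any uniform tax or subsidy that leaves the surplus positive. Removing the first slot matches all doctors in every equilibrium.

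*JEL Classification Codes:* C72; C78; D47; J31.

*Keywords:* Two-sided Matching; Salary Posting; Deferred Acceptance; Caps; Subsidies.

## 1 Introduction

In centralized labor markets, salaries are often fixed before anyone knows who will work where. Hospitals in the Japan Residency Matching Program (JRMP) publish their terms, participants submit rank lists, and the deferred acceptance (DA) algorithm selects a matching. A regulator who wants to predict the effect of a cap or a subsidy needs a theory of how these salaries are chosen.

Ikegami, Iwasaki, Matsushita, and Okumura (2022, henceforth IIMO) assume that the market reaches a stable outcome in the sense of Shapley and Shubik (1971). Under this assumption, a tax or subsidy that is uniform within each region does at least as well as any policy of removing slots. To connect the assumption to the institution, they introduce the *JRMP game*, in which slots simultaneously post personalized salaries and DA is run on the resulting preferences. They argue that stable outcomes are equilibrium outcomes of this game.

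This paper asks whether the ranking of the two instruments survives when the game is actually played. It need not. We exhibit markets in which every equilibrium is far from stable, regional subsidies do not help, and the removal of one slot restores full efficiency.

We first characterize pure equilibria. In any market with fixed tie-breaking priorities, they deliver only the stable payoffs that are best for hospitals (Theorem 1). Those payoffs are sustained by rejected offers, which must be available whenever a hospital tries to cut a salary.

Our main result shows how fragile this arrangement can be. Doctors and slots alternate along a line, and there is one more slot than there are doctors. If the slot at one end has any positive probability, up to one half, of being closed, then in *every* equilibrium each doctor other than the two outermost is unmatched with probability at least $\kappa$ (Theorem 2). The constant does not depend on the length of the line, the position of the doctor, or the probability of closure. The same holds under complete information if ties are broken by fair lotteries. Yet if that slot is closed for certain, all doctors are matched (Corollary 2).

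The mechanism is as follows. DA lets a slot make a low offer to one doctor and keep a high offer to another as a fallback, with no risk of hiring both. Whenever the low offer succeeds, the fallback lapses. The next slot then has a chance of facing no competition, so it also gambles on low offers. A doctor is left unmatched when both adjacent slots succeed with low offers elsewhere. Most of the proof goes into showing that this effect stays bounded away from zero along the whole line.

**Related literature.** The closest work on salary posting before a match is Bulow and Levin (2006); see also Kamecke (1998). With impersonal salaries in an assortative market, Bulow and Levin find that wages fall but little surplus is lost. They also observe that personalized offers can restore the firm-best competitive outcome, which anticipates the second part of Theorem 1. Niederle (2007) and Crawford (2008) study matches that allow several salaries for one position. Our salaries are fully personalized, and the loss is nevertheless proportional to the size of the market.

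In simultaneous first-price auctions, pure equilibria correspond to Walrasian equilibria, while some mixed equilibria are inefficient (Hassidim, Kaplan, Mansour, and Nisan, 2011). Our conclusion concerns all equilibria, in a market where Walrasian equilibria exist and no bidder can win too many items. Li and Tang (2024) study personalized pricing followed by a stable allocation in linear Fisher markets.

That a chance of facing no rival produces price dispersion is the idea of Varian (1980) and Burdett and Judd (1983), and Lemma A.3 adapts the usual argument against atoms and gaps. Babaioff, Lucier, and Nisan (2013) show that one captive market gives positive profit to every seller in a connected Bertrand network. There the guaranteed profit decays with distance, and no trade is lost because supply is unlimited. Here the bounds are uniform in both the distance from the disturbance and its size.

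## 2 Model

**Matching market.** Let $I$ be a finite set of doctors and $J$ a finite set of slots. The pair $(i,j)$ has joint surplus $\Phi_{ij}\in\mathbb R\cup\{-\infty\}$, and outside options are worth zero. A matching with payoffs $u,v\ge0$ is a *stable outcome* if unmatched agents get zero and $u_i+v_j\ge\Phi_{ij}$ for all pairs, with equality for matched pairs.

Every stable payoff profile forms a stable outcome with every surplus-maximizing matching. There is also a *slot-optimal* profile $(u^*,v^*)$, which satisfies $u^*\le u$ and $v^*\ge v$ for all stable $(u,v)$ (Shapley and Shubik, 1971).

**Policies.** As in IIMO, a *taxation policy* subtracts a common amount $w$ from the surplus of every match in a region; a negative $w$ is a subsidy. A *cap-based policy* removes slots. Social surplus is the sum of $\Phi_{ij}$ over matched pairs.

**The JRMP game.** The slots simultaneously offer a salary to each doctor. We record an offer by the *margin* $s$ that the slot keeps, so the doctor gets $\Phi_{ij}-s$. Both sides then rank partners truthfully, with a payoff of zero counted as acceptable, and doctor-proposing DA determines the matching. A margin outside $[0,\Phi_{ij}]$ is equivalent to no offer.

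Each agent resolves indifferences by a priority order. A *tie-breaking rule* draws these orders independently across agents, after the offers are made and independently of them. Fixed priorities are a special case. The rule is *fair* if the orders are uniformly distributed. An *equilibrium* is a Nash equilibrium, possibly mixed, of the game among the slots. In an *$\eta$-equilibrium*, no slot can gain more than $\eta$ by deviating.

**The line market.** For $n\ge3$ and $\varepsilon\in[0,1/2]$, the market $\mathcal L(n,\varepsilon)$ has doctors $1,\dots,n$ and slots $0,\dots,n$, all in one region. Doctor $k$ has surplus $1$ with slots $k-1$ and $k$, and $-\infty$ with the others. Slot $0$ is closed with probability $\varepsilon$, independently of everything else. The other slots do not observe this before making offers.

Whether or not slot $0$ is open, every stable outcome matches all $n$ doctors. When it is open, any slot can be left vacant at no loss, so stability gives every slot zero profit.

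## 3 Theoretical Results

### 3.1 Pure Equilibria and Stable Outcomes

**Theorem 1.** *Consider any matching market with complete information.*

1. *For any fixed priorities, every pure equilibrium of the JRMP game yields a stable outcome with payoffs $(u^*,v^*)$.*
2. *Every stable outcome with payoffs $(u^*,v^*)$ results from a pure equilibrium for some fixed priorities.*

*Proof.* See Appendix A.1. ∎

Appendix A.1 of IIMO states that every stable outcome is an equilibrium outcome. The argument there omits the deviation in which a slot cuts the salary of its own doctor. With one doctor and one slot, for instance, every division of a positive surplus is stable, but the slot takes all of it in the game. Theorem 1 corrects the statement for pure equilibria. The correction concerns only the division of the surplus, so by itself it leaves the comparison of policies intact.

### 3.2 Unemployment in Every Equilibrium

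**Theorem 2.** *There is an absolute constant $\kappa>0$ such that the following holds for all $n\ge3$, all $\varepsilon\in[0,1/2]$, and all tie-breaking rules.*

1. *The JRMP game in $\mathcal L(n,\varepsilon)$ has an equilibrium.*
2. *Suppose that $\varepsilon>0$ or that tie-breaking is fair. Then, in every equilibrium, each of the doctors $2,\dots,n-1$ is unmatched with probability at least $\kappa$, and each slot has expected profit at least $\kappa$.*

*Proof.* See Appendices A.2–A.5. ∎

The proof shows that each slot $k\in\{1,\dots,n-1\}$ has a threshold $t_k$. It randomizes over which doctor to try first, asks a margin above $t_k$ from her, and asks a margin below $t_k$ from the other. Two efficient limits must then be excluded. In one, salaries become almost deterministic. In the other, salaries fall to zero and all slots hire on the same side. We exclude the first by comparing adjacent slots. We exclude the second by showing that it would propagate to the end of the line, where the excess slot would bid salaries up.

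The argument is by contradiction and gives no numerical value for $\kappa$. The following example suggests the magnitudes involved.

**Example.** Suppose that all slots behave alike and the ends of the line are ignored. The equilibrium conditions in the appendix are then solved by the threshold $t=2/3$, with each side tried first half of the time. A margin $s$ is accepted with probability $1/(2s)$ on $[1/2,2/3]$ and $1/(8s-4)$ on $[2/3,1]$. A given slot hires its left doctor by a first offer with probability $1/4$, and likewise on the right. Each doctor is therefore unmatched with probability $1/16$. Slots earn $5/8$ and doctors earn $5/16$ on average. We do not prove that equilibria of long finite lines approach this solution.

When $\varepsilon>0$, the result requires neither exactly equal surpluses nor exact optimization.

**Corollary 1.** *Fix $n\ge3$ and $\varepsilon\in(0,1/2]$. There is $\eta>0$, depending on $n$ and $\varepsilon$, with the following property. If each of the $2n$ finite surpluses in $\mathcal L(n,\varepsilon)$ is changed by at most $\eta$, then the bounds of Theorem 2 hold with $\kappa/2$ in every $\eta$-equilibrium, under any tie-breaking rule.*

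*Proof.* See Appendix A.5. ∎

### 3.3 Caps versus Taxation

**Corollary 2.** *Consider $\mathcal L(n,\varepsilon)$, with $\varepsilon>0$ or fair tie-breaking.*

1. *Under every taxation policy $w<1$, including every subsidy, every equilibrium has expected social surplus and expected number of matches at most $n-\kappa(n-2)$.*
2. *Under the cap-based policy that removes slot $0$, an equilibrium exists, and every equilibrium matches all $n$ doctors with probability one.*

*Proof.* See Appendix A.5. ∎

In particular, a regional floor of $n$ matches is met by a cap and by no subsidy. The stable-outcome model predicts that the same floor is met without intervention.

The excluded taxes are degenerate: nobody is matched if $w>1$, and all payoffs are zero if $w=1$. A prohibitive tax on slot $0$ alone would reproduce the cap, so what fails is the sufficiency of taxes that are uniform within a region. The cap is not a Pareto improvement, since it gives the whole surplus to the remaining slots.

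## 4 Conclusion

Personalized salaries and a stable clearinghouse do not guarantee a stable outcome with transfers. In the line market, one excess vacancy whose availability is slightly in doubt destroys a constant fraction of the matches in every equilibrium. A cap can then improve efficiency through a channel that the stable-outcome model does not contain.

Our markets have very local options and equal or nearly equal surpluses, and we make no claim about the size of this effect in Japan. Two questions remain open: whether the unmatched share on long lines converges to $1/16$, and which patterns of geographic mobility make stable outcomes robust.

## References

Babaioff, M., B. Lucier, and N. Nisan (2013). "Bertrand Networks." *ACM Conference on Electronic Commerce*. arXiv:1304.6806.

Bulow, J., and J. Levin (2006). "Matching and Price Competition." *American Economic Review* 96(3), 652–668.

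Burdett, K., and K. L. Judd (1983). "Equilibrium Price Dispersion." *Econometrica* 51(4), 955–969.

Crawford, V. P. (2008). "The Flexible-Salary Match: A Proposal to Increase the Salary Flexibility of the National Resident Matching Program." *Journal of Economic Behavior and Organization* 66(2), 149–160.

Hassidim, A., H. Kaplan, Y. Mansour, and N. Nisan (2011). "Non-Price Equilibria in Markets of Discrete Goods." *ACM Conference on Electronic Commerce*.

Ikegami, K., A. Iwasaki, A. Matsushita, and K. Okumura (2022). "Evaluating the Efficiency of Regulation in Matching Markets with Distributional Disparities." arXiv:2205.14387, revised version.

Kamecke, U. (1998). "Wage Formation in a Centralized Matching Market." *International Economic Review* 39(1), 33–53.

Li, J., and P. Tang (2024). "Price Competition in Linear Fisher Markets: Stability, Equilibrium and Personalization." arXiv:2407.11869.

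Niederle, M. (2007). "Competitive Wages in a Match with Ordered Contracts." *American Economic Review* 97(5), 1957–1969.

Roth, A. E., and M. Sotomayor (1990). *Two-Sided Matching*. Cambridge University Press.

Shapley, L. S., and M. Shubik (1971). "The Assignment Game I: The Core." *International Journal of Game Theory* 1, 111–130.

Varian, H. R. (1980). "A Model of Sales." *American Economic Review* 70(4), 651–659.

## A Omitted Proofs

Call a matching *list-stable* if it is stable for the submitted strict rank lists. We use three standard facts (Roth and Sotomayor, 1990, Chapter 2).

- **(M1)** Doctor-proposing DA gives every doctor her best list-stable partner.
- **(M2)** All list-stable matchings match the same agents.
- **(M3)** Adding a slot makes no doctor worse off under doctor-proposing DA.

### A.1 Proof of Theorem 1

**Pure equilibria are stable.** Let $(u,v)$ be the payoffs in a pure equilibrium, and suppose $u_i+v_j<\Phi_{ij}$. Let $j$ deviate to a single offer, which gives $i$ more than $u_i$ and keeps more than $v_j$. If $j$ ends up unmatched, the resulting matching is list-stable in the market without $j$ and gives $i$ more than $u_i$. This contradicts (M1) and (M3). So $j$ is matched and the deviation is profitable, a contradiction.

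**They are slot-optimal.** Suppose that $D=\{i:u_i>u_i^*\}$ is nonempty. Among the list-stable matchings that give payoffs $(u,v)$ at the posted offers, choose $M$ to be Pareto undominated for the slots' lists. It maximizes surplus, so it is compatible with $(u^*,v^*)$.

Each $i\in D$ is matched. Call $j$ a *suitor* of $i$ if it offers her exactly $u_i$ and ranks her above its assignment in $M$. A suitor's margin on $i$ is at least $v_j$, so stability gives $u_i+v_j=\Phi_{ij}\le u_i^*+v_j^*$. Hence $v_j^*>v_j$, which implies that $j$ is matched and $M(j)\in D$.

Suppose some $i\in D$ has no suitor. Let $M(i)$ withdraw its other offers and lower her payoff to $u_i-\delta>0$, where no other offer to her lies in $[u_i-\delta,u_i)$. Then $M$ remains list-stable. By (M2), the slot still hires her, and it gains $\delta$. This is a contradiction.

Thus each $i\in D$ has a favorite suitor $p(i)$, and the map $i\mapsto M(p(i))$ has a cycle in $D$. Move each doctor $i$ on the cycle to $p(i)$. Payoffs are unchanged, and the slots involved move up their lists.

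The new matching is list-stable. Indeed, in a blocking pair $(i,j)$, slot $j$ would rank $i$ above $M(j)$, so $i$ would rank $j$ below $M(i)$. Then $i$ would lie on the cycle, and $j$ would be a suitor whom she prefers to $p(i)$, which is impossible. We have contradicted the choice of $M$. Hence $u=u^*$, and so $v=v^*$.

**Implementation.** Let $(M,u^*,v^*)$ be a stable outcome. Call $(i,j)$ *tight* if $u^*_i+v^*_j=\Phi_{ij}$. Consider paths that go from a doctor $i$ to a tight slot $j\ne M(i)$, then to $M(j)$, and so on.

From every doctor with $u_i^*>0$, some such path reaches a vacant slot or a doctor with payoff zero. Otherwise we could slightly lower the payoffs of all doctors reachable from her, herself included, and raise those of their slots. This would preserve stability and contradict slot-optimality. Let $p(i)$ be the first slot on a shortest such path.

Let $M(i)$ and $p(i)$, when they exist, offer $i$ the payoff $u_i^*$, and let no other offers be made. Each doctor gives priority to $M(i)$, and each slot gives lowest priority to $M(j)$. Then DA returns $M$.

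Now delete a slot $j$. If it was matched, move $M(j)$ to $p(M(j))$, move the displaced doctor in the same way, and continue. Path lengths decrease, so the process ends at a vacant slot or by leaving unmatched a doctor with payoff zero. The result is list-stable without $j$ and gives every doctor $u_i^*$. By (M1) and (M3), every doctor gets at least $u_i^*$ whatever $j$ offers. So $j$ cannot earn more than $v_j^*$. ∎

### A.2 A Reduced Form of the Line Market

Slots $1,\dots,n-1$ are *interior*. The *left* doctor of slot $k$ is $k$, and its *right* doctor is $k+1$. The profit of slot $0$ is measured conditional on being open.

By (M2), two list-stable matchings differ along cycles. A line has none, so the list-stable matching is unique and can be found by letting the slots propose in any order.

Let $L_k$ be the margin of the offer that doctor $k$ holds when only slots $0,\dots,k-1$ are present. Let $R_k$ be the margin when only slots $k,\dots,n$ are present. Each is $\infty$ if she holds no offer. The two are independent. For $s\in[0,1]$, put
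$$F_k(s)=\Pr(L_k\ge s),\qquad G_k(s)=\Pr(R_k\ge s),\qquad F_0\equiv G_{n+1}\equiv0.$$

Let slot $k$ propose last. Its left offer is accepted if the margin is below $L_k$ and rejected if it is above. Its right offer is compared with $R_{k+1}$ in the same way. A displaced neighbor starts a chain of rejections that moves away from slot $k$ and never returns. The variables $L_k$ and $R_{k+1}$ are independent of each other and of slot $k$'s choices. Doctor $k$ is unmatched exactly when $L_k=R_k=\infty$.

Define
$$r_k=\max_s sF_k(s),\qquad r_k'=\max_s sG_{k+1}(s),$$
$$v_k=\max\Big\{\max_s\big[r_k'+F_k(s)(s-r_k')\big],\ \max_s\big[r_k+G_{k+1}(s)(s-r_k)\big]\Big\}.\tag{1}$$
Since a slot can undercut a tie, $v_k$ is the supremum of the profits available to slot $k$. Also,
$$\max\{r_k,r_k'\}\le v_k\le r_k+r_k'-r_kr_k'.\tag{2}$$

To prove existence, we need a description of equilibrium that is preserved under limits. A *plan* for a slot consists of the following:

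- left and right margins $x,y\in[0,1]\cup\{\infty\}$;
- their acceptance probabilities $A,B\in[0,1]$;
- an order in which the two offers are tried.

A missing offer has margin $\infty$ and acceptance probability $0$, and is never tried before an actual offer. Of two actual offers, the first has the weakly larger margin. The single offer of an end slot is treated as a second offer that is always reached.

The profit of a plan is $xA+(1-A)yB$ if left is first, and $yB+(1-B)xA$ otherwise, where $\infty\cdot0=0$. An offer is *reachable* if the plan tries it with positive probability.

Distributions over plans determine the laws of $L_k$ and $R_k$. Namely, $R_k=\infty$ if slot $k$ tries right first and is accepted, and $R_k=x$ otherwise. The definition of $L_{k+1}$ is symmetric, and $L_1=\infty$ if slot $0$ is closed. A *solution* is a distribution over plans for each slot such that:

- **(S1)** Almost surely, $A\le F_k(x)$ and $B\le G_{k+1}(y)$ for actual offers.
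- **(S2)** Almost surely, the plan of slot $k$ has profit $v_k$.
- **(S3)** The probabilities with which slots $k-1$ and $k$ hire doctor $k$, computed from their plans, sum to $1-\Pr(L_k=\infty)\Pr(R_k=\infty)$.

Every equilibrium induces a solution. Statements about plans below hold almost surely, and we use their left-right mirror images freely.

Condition (S3) has the following consequence.

- **(T)** If all reachable actual offers to doctor $k$ satisfy (S1) with equality, then $L_k$ and $R_k$ have no common finite atom.

Indeed, for independent $L_k$ and $R_k$, the hiring probabilities then sum to $\Pr(\min\{L_k,R_k\}<\infty)+\Pr(L_k=R_k<\infty)$.

### A.3 The Structure of Solutions

**Lemma A.1.** *In any solution, $v_k<1$ for all $k$.*

*Proof.* If $v_k=1$, then by (S2) every reachable offer of slot $k$ has margin $1$. So its neighbors also have value $1$. Then all open slots hire with probability one, and (S3) gives $n+1-\varepsilon\le n$, a contradiction. ∎

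Slot $k$ *needs* its left doctor if $v_k>r_k'$, and its right doctor if $v_k>r_k$. If it needs its left doctor, then $r_k>0$ by (2), and
$$F_k(s)\le\bar F_k(s):=\min\Big\{1,\ \frac{r_k}{s},\ \frac{v_k-r_k'}{(s-r_k')^+}\Big\},$$
where division by zero gives $\infty$. The function $\bar F_k$ is continuous, equals $1$ on $[0,r_k]$, and is positive and strictly decreasing on $[r_k,1]$. Define $\bar G_{k+1}$ symmetrically when slot $k$ needs its right doctor.

**Lemma A.2.** *A reachable second offer of slot $k$ to its left doctor satisfies $xA=r_k$. If the slot needs that doctor, then every reachable offer to her satisfies $x\in[r_k,1]$ and $A=F_k(x)=\bar F_k(x)$, and every first offer to her satisfies $A(x-r_k')=v_k-r_k'$.*

*Proof.* For a second offer, $v_k=yB+(1-B)xA\le yB+(1-B)r_k\le v_k$. Since $B<1$, this gives $xA=r_k$. For a first offer, $v_k\le xA+(1-A)r_k'\le v_k$. When $v_k>r_k'$, either equality implies that $x$ is finite, $x\ge r_k$, and $A\ge\bar F_k(x)$. Now apply (S1). ∎

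Call a doctor *contested* if both adjacent slots need her.

**Lemma A.3.** *If doctor $k$ is contested, then $F_k=\bar F_k$, $G_k=\bar G_k$, and $r_{k-1}'=r_k$. Moreover, $L_k$ and $R_k$ have no common finite atom.*

*Proof.* The last claim follows from Lemma A.2 and (T). Drop the subscript on $F,G,L,R$. By Lemma A.2, finite values of $R$ lie in $\{s\ge r_k:F(s)=\bar F(s)\}$, and finite values of $L$ lie in $\{s\ge r'_{k-1}:G(s)=\bar G(s)\}$.

Suppose $L$ has an atom at $s<1$. Then $F<\bar F$ on some interval $(s,s+\delta)$, so $R$ has no mass there. It also has none at $s$. Thus $G(s+\delta)=G(s)=\bar G(s)>\bar G(s+\delta)$, which is impossible. Hence $F$, and likewise $G$, is continuous on $[0,1]$.

Suppose $F(s_1)<\bar F(s_1)$, and let $s_0$ be the last point before $s_1$ where they agree. Then $G$ is constant on $[s_0,s_1]$. For $s\in[s_0,s_1)$ with $s\ge r'_{k-1}$, we get $G(s)\le\bar G(s_1)<\bar G(s)$. So $L$ has no mass on $[s_0,s_1)$. It follows that $F(s_1)=\bar F(s_0)\ge\bar F(s_1)$, a contradiction. The same argument gives $G=\bar G$.

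Finally, $F(r_{k-1}')=1$ implies $r_k\ge r_{k-1}'$. The reverse inequality is symmetric. ∎

**Lemma A.4.** *If one doctor is contested, then all are.*

*Proof.* Let doctor $k<n$ be contested. We show that doctor $k+1$ is contested; the other direction is symmetric.

Fix $s\in(r'_{k+1},1)$. By Lemmas A.1 and A.3, slot $k$ makes a left offer with margin in $[s,1]$ with positive probability. If this offer is first, it is accepted with positive probability, in which case $L_{k+1}=\infty$. If it is second, then $L_{k+1}=y\ge s$. Hence $F_{k+1}(s)>0$, and (1) shows that slot $k+1$ needs doctor $k+1$. Lemma A.2 gives $R_{k+1}\ge r_{k+1}>0$, so $r_k'>0$.

Suppose slot $k$ does not need doctor $k+1$, so that $v_k=r_k>r_k'$. By (1), $G_{k+1}=0$ on $(r_k,1]$. Therefore $\bar s:=\operatorname{ess\,sup}R_{k+1}\le r_k<1$.

We claim that slot $k$ always tries left first. A plan that tries right first with $B=1$ earns at most $r_k'<v_k$. If instead $B<1$, its left offer satisfies $xF_k(x)=r_k$. For $x>r_k$, however,
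$$F_k(x)\le\frac{r_k-r_k'}{x-r_k'}<\frac{r_k}{x}.$$
So $x=r_k$. This has probability zero, because $R_k$ has no atom below $1$. The claim follows.

Every reachable right offer of slot $k$ is therefore a second offer with $yB=r_k'>0$. It satisfies $B=G_{k+1}(y)>0$, so (T) applies to doctor $k+1$. It follows that $L_{k+1}$ has no mass on $(\bar s,1]$. It has none at $\bar s$ either, because $G_{k+1}(\bar s)>0$ would make $\bar s$ a common atom. Thus
$$F_{k+1}(\bar s)=F_{k+1}(1)\le\bar F_{k+1}(1)<\bar F_{k+1}(\bar s).$$
But Lemma A.2, the definition of $\bar s$, and left continuity give $F_{k+1}(\bar s)=\bar F_{k+1}(\bar s)$. This is a contradiction. ∎

**Lemma A.5.** *All doctors are contested in every solution with $\varepsilon>0$, and in every equilibrium with $\varepsilon=0$ and fair tie-breaking.*

*Proof.* If $\varepsilon>0$, then $F_1(1)>0$ and $r_1'<1$, so slot $1$ needs doctor $1$. Hence $R_1\ge r_1>0$, and slot $0$ needs her too. Apply Lemma A.4.

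In the second case, suppose no doctor is contested. There are more slots than doctors, so some slot $j$ needs no doctor. Then $v_j=r_j=r_j'$.

If $v_j>0$, then $j$ is interior. By (1), $F_j$ and $G_{j+1}$ vanish above $v_j$. Since $r_j=r_j'=v_j$, it follows that $L_j=R_{j+1}=v_j$ almost surely. The slot never earns more than $v_j$. It earns less when both doctors give it low priority, which has probability $1/4$. This contradicts (S2).

So $v_j=0$. If $j<n$, then $R_{j+1}=0$ almost surely. Thus slot $j+1$ always reaches a left offer with margin zero. An offer with a positive margin would be tried first, so it is never accepted, and $v_{j+1}=0$. Repeating this in both directions gives $L_k=R_k=0$ almost surely for all $k$.

Slot $1$ then asks zero from both doctors. With probability $1/4$ it tries left first and wins the tie, in which case $L_2=\infty$. This contradiction shows that some doctor is contested, and Lemma A.4 applies. ∎

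**Lemma A.6.** *Suppose all doctors are contested. Fix an interior slot $k$, and write $r=r_k$ and $r'=r_{k+1}$. There is $t=t_k\in(\max\{r,r'\},1)$ such that*
$$F_k(s)=\begin{cases}\dfrac rs,& s\in[r,t],\\[2mm] \dfrac rt\cdot\dfrac{t-r'}{s-r'},& s\in[t,1],\end{cases}\qquad G_{k+1}(s)=\begin{cases}\dfrac{r'}s,& s\in[r',t],\\[2mm] \dfrac{r'}t\cdot\dfrac{t-r}{s-r},& s\in[t,1].\end{cases}\tag{3}$$
*Both offers of the slot are reachable. The first has margin above $t$, and the second has margin below $t$. At the ends, $G_1(s)=r_1/s$ on $[r_1,1]$ and $F_n(s)=r_n/s$ on $[r_n,1]$.*

*Proof.* Define $t$ by $v_k=r+r'-rr'/t$. By (2) and $v_k>\max\{r,r'\}$, we have $t\in(\max\{r,r'\},1]$. Lemma A.3 gives the formulas. By Lemma A.2, first margins are at least $t$. First offers are thus accepted with probability at most $\max\{r,r'\}/t<1$. So second offers are reachable, and by Lemma A.2 their margins are at most $t$.

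Suppose $t=1$, and let $\alpha$ be the probability of trying left first. Then $L_{k+1}<1$ only after a first offer to the left is rejected. Hence
$$1-r'\le1-F_{k+1}(1)\le\alpha(1-r).$$
Symmetrically, $1-r\le(1-\alpha)(1-r')$. Multiplying gives $1\le\alpha(1-\alpha)$, which is false. So $t<1$, and no margin has an atom at $t$. ∎

### A.4 Uniform Bounds

Throughout this subsection, all doctors are contested. For an interior slot $k$, let $\alpha_k$ and $\beta_k=1-\alpha_k$ be the probabilities of trying left and right first. Let $a_k$ be the probability of trying left first and being accepted, and define $b_k$ likewise for the right. Then
$$a_k=\Pr(L_{k+1}=\infty)\le F_{k+1}(1),\qquad b_k=\Pr(R_k=\infty)\le G_k(1).$$
We omit the subscript $k$ where possible and put
$$\sigma=\frac{t-r}{1-r},\qquad\sigma'=\frac{t-r'}{1-r'}.$$
Reflection exchanges $(r,\alpha,a,\sigma)$ with $(r',\beta,b,\sigma')$. By Lemma A.6,
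$$\alpha+b=G_k(t)\le r/t,\qquad\beta+a=F_{k+1}(t)\le r'/t.\tag{4}$$
In particular, $\alpha,\beta,a,b$ are positive. The lemma also shows that, on $[r_k,1]$, the functions $1/F_k$ and $1/G_k$ are convex, while $sF_k(s)$ and $sG_k(s)$ are nonincreasing.

**Lemma A.7.** *The following inequalities and their mirror images hold:*
$$b(\beta-b)\le\sigma(\alpha+b)(1-b),\tag{5}$$
$$b\ge\beta(r'/t)\sigma\ge\beta^2\sigma,\tag{6}$$
$$b\ge(1-r/t)\beta^2/2,\tag{7}$$
$$1-a\le2\sqrt\beta.\tag{8}$$

*Proof.* Convexity and $G_k(r)=1$ give $1/G_k(t)-1\le\sigma(1/G_k(1)-1)\le\sigma(1/b-1)$. With (4), this is (5).

A first offer to the right is accepted with probability at least $G_{k+1}(1)=(r'/t)\sigma$. With (4), this gives (6).

Comparing two independent copies of the slot's plan gives
$$\mathbb E[F_{k+1}(y);\ \text{right first}]\ge\beta^2/2.\tag{9}$$
On $[t,1]$ we have $G_{k+1}(s)\ge(1-r/t)r'/s\ge(1-r/t)F_{k+1}(s)$, so (7) follows.

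The mirror images of (5) and (6) give $\alpha^2(\alpha-a)\le(\beta+a)(1-a)$. With $q=1-a$, this reads $(1-\beta)^2(q-\beta)\le(1+\beta-q)q$. Hence $q^2\le3\beta q+\beta\le4\beta$. ∎

We now consider sequences along which $n$, $\varepsilon$, the solution, and the interior slot $k$ may all vary. We pass to subsequences freely.

**Lemma A.8.** *There is an absolute constant $c_0>0$ such that $a+b\ge c_0$.*

*Proof.* Suppose $a,b\to0$. By symmetry, assume $r'\le r$. By (8) and its mirror image, eventually $\alpha\ge1/5$ and $\beta-b\ge1/5$. For $s\in[t,1]$, convexity gives
$$\frac1{G_k(s)}\ge\frac{s-r}{t-r}\Big(\frac1{G_k(t)}-1\Big)\ge\frac{s-r}{5(t-r)}.$$
By (3), (4), and $r'\le r$, it follows that
$$F_k(s)\ge\alpha\,\frac{t-r}{s-r}\ge\frac\alpha5\,G_k(s).$$
The mirror image of (9) now gives $a\ge\alpha^3/10$, a contradiction. ∎

For sequences in $(0,1)$, write $s\approx s'$ if $|s-s'|=o(\min\{s,1-s\})$. This is an equivalence relation. Call slot $k$ *flat* along a sequence if $r_k\approx t_k\approx r_{k+1}$. For a flat slot, $\sigma,\sigma'\to0$.

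**Lemma A.9.** *Suppose $s>r_k$, $s\approx r_k$, and $\limsup G_k(s)<1$. Then slot $k-1$ is eventually interior, and it is flat.*

*Proof.* Since $r_k/s\to1$, eventually $G_k(s)\ne r_k/s$. By Lemma A.6, $k\ge2$ and $r_k<t_{k-1}<s$, so $t_{k-1}\approx r_k$. By (3), the ratio $(t_{k-1}-r_{k-1})/(s-r_{k-1})$ is bounded away from $1$. Hence $t_{k-1}-r_{k-1}=O(s-t_{k-1})$, and $r_{k-1}\approx r_k$. ∎

**Lemma A.10.** *No slot is flat along any sequence.*

*Proof.* Suppose slot $k$ is flat. By Lemma A.8 and symmetry, we may assume $a_k\ge c>0$. The mirror image of (5) then gives $\alpha_k-a_k\to0$.

Set $s=r'+(2/c)(t-r')$. Then $s>t$, $s\approx r$, and $F_k(s)\le c/2$ by (3). Since $a_k\le\Pr(R_k<s)+F_k(s)$, we have $G_k(s)\le1-c/2$. By Lemma A.9, slot $k-1$ is flat.

Now $a_{k-1}\le F_k(1)\le\sigma_k'\to0$. So eventually $b_{k-1}\ge c_0/2$, and (5) gives $\beta_{k-1}-b_{k-1}\to0$. Thus both slots try doctor $k$ first with probabilities bounded away from zero, and these offers are almost never rejected. But when both try her first, one is rejected. Therefore
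$$(\alpha_k-a_k)+(\beta_{k-1}-b_{k-1})\ge\alpha_k\beta_{k-1}\ge cc_0/2,$$
a contradiction. ∎

**Lemma A.11.** *If $b_k\to0$, then $a_k\to1$, eventually $k\ge2$, and $b_{k-1}\to0$.*

*Proof.* Suppose $\beta\ge c>0$ along a subsequence. Then (6) and (7) give $t\approx r$, while $\limsup G_k(t)\le1-c$ by (4). This contradicts Lemmas A.9 and A.10. Hence $\beta\to0$, and $a_k\to1$ by (8).

Next we bound $a_1$. On $[r_1,1]$ we have $F_1\le G_1$, and $G_1(1)=r_1$. So offers with margin below $1$ contribute at most $(1-r_1^2)/2$ to $a_1$. An atom of $R_1$ at $1$ has mass at most $r_1$. If it is present, then $L_1$ has no atom at $1$, and the offer is accepted with probability $\Pr(L_1=\infty)=\varepsilon\le1/2$. Thus
$$a_1\le(1-r_1^2)/2+r_1/2\le5/8.$$
Hence eventually $k\ge2$. Finally, $b_{k-1}\le1-a_k$ by (S3). ∎

**Lemma A.12.** *There is an absolute constant $c_1>0$ such that $a_k,b_k\ge c_1$ for every interior slot.*

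*Proof.* Define
$$\psi_k=b_k+\alpha_k-a_k\in[b_k,\ 1-a_k].$$
We claim that there is an absolute $\delta>0$ such that
$$\psi_k\le\delta\quad\Longrightarrow\quad k\ge2\ \text{ and }\ \psi_{k-1}<\psi_k.\tag{10}$$

Take any sequence with $\psi_k\to0$. Applying Lemma A.11 three times shows that $a_k,a_{k-1},a_{k-2}\to1$. Since $a_{j-1}\le F_j(1)\le r_j$, we have $r_k,r_{k+1}\to1$. Also $\sigma'_{k-1}\ge F_{k-1}(1)\ge a_{k-2}\to1$. Put $h=1-r_k>0$. We first show that
$$b_k\ge(1/16-o(1))\,h.\tag{11}$$

*Case $\sigma_k\ge1/4$.* By (4), $\beta\ge1-r/t\ge t-r\ge h/4$. Then (6) gives $b\ge r'h/16$.

*Case $\sigma_k<1/4$.* Eventually $\sigma_k<\sigma'_{k-1}$, which means $t_k<t_{k-1}$. So $G_k(t)=r/t$, and
$$\beta-b=1-r/t\le h/(4r).$$
Because $sF_{k+1}(s)$ is nonincreasing on $[t,1]$,
$$\beta=F_{k+1}(t)-a\ge F_{k+1}(t)-F_{k+1}(1)\ge(1-t)F_{k+1}(t)\ge\tfrac34ha.$$
Subtracting gives $b\ge(1/2-o(1))h$. This proves (11).

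Now count the ways in which doctor $k$ is hired. Slots $k-1$ and $k$ reach a second offer to her with probabilities $\alpha_{k-1}-a_{k-1}$ and $\beta_k-b_k$, both of which tend to zero. A second offer with margin $s$ is accepted with probability $r_k/s\ge1-h$. Hence slot $k-1$ hires her with probability $\psi_{k-1}-o(h)$, and slot $k$ with probability $1-\psi_k-o(h)$. By (S3), these sum to $1-a_{k-1}b_k$. So
$$\psi_k-\psi_{k-1}=a_{k-1}b_k-o(h),$$
which is eventually positive by (11). This proves (10).

If $\psi_k\le\delta$ for some interior slot, then iterating (10) gives $\psi_1\le\delta$, which (10) forbids. Thus $\psi_k>\delta$ always. If $b_k\to0$ along some sequence, Lemma A.11 would give $\psi_k\le1-a_k\to0$. Hence $b_k$ is bounded away from zero. The bound for $a_k$ is the mirror image, with closure probability zero at the right end. ∎

### A.5 Proofs of Theorem 2 and Its Corollaries

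**Proof of Theorem 2, part 2.** By Lemma A.5, all doctors are contested. By Lemma A.12, doctor $k\in\{2,\dots,n-1\}$ is unmatched with probability $a_{k-1}b_k\ge c_1^2$. Moreover, $r_k\ge b_k\ge c_1$ for $1\le k<n$, and $r_n\ge a_{n-1}\ge c_1$. So every slot earns at least $c_1$ when open. Take $\kappa=\min\{c_1^2,c_1/2\}$. ∎

**Lemma A.13.** *Fix $n$. Consider a sequence of line markets whose finite surpluses tend to $1$ and whose closure probabilities tend to $\varepsilon$, with arbitrary tie-breaking rules. Take an $\eta_m$-equilibrium of the $m$th market, where $\eta_m\to0$. Along a subsequence, the distributions of plans converge weakly to a solution of $\mathcal L(n,\varepsilon)$. Expected profits and probabilities of being unmatched also converge.*

*Proof.* Plans lie in a compact set, with $\infty$ an isolated margin, so a subsequence converges. The laws of $L_k$ and $R_k$, expected profits, and hiring probabilities are continuous in the distributions of plans. Hence (S3) holds in the limit.

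Along the sequence, $A\le\Pr(L_k\ge x-o(1))$ uniformly over plans, and similarly for $B$. Every point in the support of the limit is a limit of such plans. The portmanteau theorem then gives (S1).

A fixed left margin $s<1$ that is not an atom of the limiting $L_k$ is accepted with probability tending to $F_k(s)$, and similarly on the right. Deviations to such margins approach the value in (1). So the limiting expected profit is at least $v_k$. By (S1), almost every plan earns at most $v_k$, and (S2) follows. ∎

**Proof of Theorem 2, part 1.** We first check that a solution in which all doctors are contested is an equilibrium under every tie-breaking rule. Let each slot draw its margins as in the solution. By Lemma A.6, an interior slot's margins differ, so its rank list agrees with its plan. All offers are reachable and there are no common atoms, so almost surely no margin is an atom of the competing offer.

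Induction from each end of the line, using Lemma A.2, now shows that the actual acceptance probabilities and the laws of $L_k$ and $R_k$ are those of the solution. Each slot therefore earns its best-response value $v_k$.

Let $\varepsilon>0$. Restrict margins to a finite grid containing $0$ and $1$, and take a Nash equilibrium of the finite game. Any unrestricted deviation can be imitated by dropping offers with margin zero and lowering each other margin to the next grid point strictly below it. This loses at most the mesh of the grid. Letting the mesh tend to zero, Lemma A.13 gives a solution. By Lemma A.5, all its doctors are contested.

For $\varepsilon=0$, apply Lemma A.13 to equilibria with closure probabilities decreasing to zero. By Lemma A.12, the limit has $F_2(1),G_2(1)\ge c_1$. Lemma A.1 and (1) show that doctor $2$ is contested, and Lemma A.4 applies. ∎

**Proof of Corollary 1.** Otherwise there is a sequence of counterexamples with $\eta\to0$. By Lemmas A.13 and A.5, a subsequence converges to a solution in which all doctors are contested. This solution is an equilibrium of $\mathcal L(n,\varepsilon)$. In it, some profit or some probability covered by Theorem 2 is at most $\kappa/2$, a contradiction. ∎

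**Proof of Corollary 2.** Under a tax $w<1$, dividing all margins by $1-w$ turns the game into the untaxed game. Social surplus equals the number of matches, so part 1 follows from Theorem 2.

Now remove slot $0$. It is an equilibrium for each slot $k$ to make a single offer, with margin $1$, to doctor $k$. In any equilibrium, slot $1$ earns $1$, because it has no rival for doctor $1$. If slot $k$ earns $1$, then all its reachable offers have margin $1$, so $F_{k+1}(1)=1$ and slot $k+1$ also earns $1$. By induction, all $n$ slots hire with probability one. ∎
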